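# The price of correcting a stochastic Metropolis–Hastings step: A cube-root law for exceeding the batch size

Claude

*Autonomous unpublished manuscript*

## Abstract

A Metropolis–Hastings step evaluated on a random batch of $m$ out of $n$ observations targets a surrogate posterior. Bieringer, Kasieczka, Steffen and Trabs showed that a correction term makes this surrogate contract at the full-sample rate. We ask how long a corrected chain must run before it profits from more than $m$ observations, when the correction and the proposal may be chosen freely. In Gaussian regression with $Q$ parameters, we prove that no scheme improves on the risk $\sigma^2Q/m$ of a single batch, even by a constant factor, in fewer than $\exp(m^{1/3}Q^{2/3})$ steps. For step functions, an effective sample size $n_*$ below $m$ is reached in one step, while the optimal number of steps for $n_*$ above $m$ is
$$\exp\big(\min\{(n_*^2Q^2/m)^{1/3},\,(n_*Q)^{1/2}\}\big).$$
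Both exponents hold up to logarithmic factors. For Hölder regression functions, every corrected chain, and in particular every such chain for a Bayesian neural network, is confined to the batch-size rate for a stretched-exponential time. The lower bound is a van Trees inequality for a metastable law of the chain.

## 1 Introduction

The acceptance step of a Metropolis–Hastings (MH) algorithm requires the loss on the whole sample. A stochastic MH step uses a freshly drawn batch instead, and stores the batch as part of the state. Such a chain has an explicit invariant law, whose parameter marginal is called the *surrogate posterior*. Bardenet et al. (2017, Section 6.1) argued heuristically that naive subsampling leaves only the statistical power of one batch.

Bieringer et al. (2023) proposed the corrected stochastic MALA (csMALA), which adds a multiple of the batch size to the stochastic risk. They proved that its surrogate posterior satisfies an oracle inequality with the full sample size $n$, and concluded that a stochastic MH step need not reduce the effective sample size. Their theorems concern the invariant law. The convergence of the algorithm is left open.

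The invariant law of csMALA turns out to live on batches containing a fixed fraction of the sample, although only small batches are proposed. The chain therefore needs exponential time (Proposition 2). This could be a defect of one particular correction, and it leads to our question:

> Among all corrections and all proposals, how many steps are needed to obtain a draw that is more accurate than an estimate from one batch?

We let a correction be an arbitrary positive function of the batch. The proposal for the parameter may use the entire sample, and the chain need not be reversible. The only restriction on the dynamics is that a new batch has to be drawn afresh.

The answer is a sharp threshold. With average batch size $m$ and $Q$ parameters, the risk remains above $(1-o(1))\sigma^2Q/m$ until the logarithm of the number of steps is of order $m^{1/3}Q^{2/3}$, up to logarithms (Theorem 3). Beyond that time corrections do help, and we determine the optimal trade-off up to the full sample size (Theorem 4). So the heuristic of Bardenet et al. is correct, including the constant, for all corrected chains that mix in polynomial time, provided that $m/Q$ exceeds a power of $\log n$.

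**Related literature.** Stochastic MH steps are pseudo-marginal algorithms (Andrieu and Roberts, 2009). Their connection with tempering is studied by Wu et al. (2022), and Zhao and Tang (2026) analyze the mixing of subsampled chains for tempered Gibbs posteriors. Bardenet et al. (2017, Section 4) show that two specific unbiased likelihood estimators have large variance. Slow convergence caused by large weights or frequent rejections is well documented (Andrieu and Roberts, 2009; Brown and Jones, 2022). These results start from a given target, whereas we optimize over the target as well.

The closest general lower bounds are the no-free-lunch theorems of Johndrow et al. (2020) and Pillai et al. (2024). They show that approximating the posterior by subsampling costs at least of order $n$ data accesses, up to a logarithm. The former also allows control variates. Zhang et al. (2020) bound the batch size of exact stateless acceptance tests. Our class of algorithms is different, and for it the obstruction is much stronger. It is stretched-exponential, it assumes no closeness to any posterior, and it applies to any constant-factor gain over one batch.

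The proofs borrow several ideas. We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995) and the usual bottleneck argument for Markov chains. The operator in Lemma 7 is a discounted version of the one relating scores and hazard rates in Efron and Johnstone (1990). The upper bound uses counting by hashing (Flajolet and Martin, 1985; Cohen, 1997), followed by a reweighting analogous to noiseless amplification in quantum optics (Ralph and Lund, 2009).

**Organization.** Section 2 defines corrected schemes and treats csMALA. Section 3 contains the lower bound and the optimal trade-off. Section 4 turns to neural networks, and Section 5 discusses the scope of the results. The proofs are in Section 6.

## 2 Corrected stochastic Metropolis–Hastings schemes for regression

We observe $n\ge3$ i.i.d. pairs $\mathcal D_n=(X_i,Y_i)_{i\le n}$ with $Y_i=f(X_i)+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$. The norm of $L^2(\mathbb P^X)$ is $\|\cdot\|$. Total variation is normalized to lie in $[0,1]$, and $\mu(g)$ denotes the integral of $g$ under $\mu$.

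A batch is a vector $z\in\{0,1\}^n$, which we identify with a set of indices. Its data are $\mathcal D_z=(X_i,Y_i)_{i\in z}$. Batches are proposed from
$$\nu=\mathrm{Ber}(\rho)^{\otimes n},\qquad \rho\in(0,1/2],\qquad m:=n\rho .$$

### 2.1 Weights and surrogate posteriors

Let $\Theta$ be any standard Borel space and $\vartheta\mapsto f_\vartheta\in L^2(\mathbb P^X)$ any measurable map.

**Definition 1.** A *corrected scheme* consists of the following objects, all measurable in the data.

(a) For every batch $z$, a weight $w_z\in(0,\infty)$ and a probability measure $\Pi_z$ on $\Theta$, both depending on the data only through $\mathcal D_z$. They define the target
$$\pi(\mathrm d\vartheta,z)\propto\nu(z)\,w_z\,\Pi_z(\mathrm d\vartheta),$$
whose $\vartheta$-marginal is the surrogate posterior.

(b) A Markov kernel $P$ on $\Theta\times\{0,1\}^n$, which may depend on all of $\mathcal D_n$, such that $\pi P=\pi$ and
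$$P\big((\vartheta,z),\Theta\times\{z'\}\big)\le\nu(z')\qquad\text{for all }\vartheta\text{ and }z'\ne z.\tag{2.1}$$

A scheme may depend on a random seed which is independent of the data and drawn once. The expectation $\mathbb E_f$ is over the data and the seed.

Condition (2.1) holds whenever a step draws $z'\sim\nu$ and then keeps either $z$ or $z'$. With a prior $\Pi$ and losses $\ell_i(\vartheta)=(Y_i-f_\vartheta(X_i))^2$, csMALA with inverse temperature $\lambda$ and correction parameter $\zeta$ corresponds to
$$w_z\Pi_z(\mathrm d\vartheta)=\rho^{-\zeta|z|}\exp\Big(-\frac\lambda n\sum_{i\in z}\ell_i(\vartheta)\Big)\Pi(\mathrm d\vartheta).\tag{2.2}$$
The uncorrected method has $\zeta=0$, and the oracle inequality of Bieringer et al. (2023) is for $\zeta=1$.

### 2.2 Risk and mixing

We measure the accuracy after $T\ge1$ steps by
$$\mathcal R_T(f):=\mathbb E_f\Big[\sup_x\int\|f_\vartheta-f\|^2\,P^T(x,\mathrm d(\vartheta,z))\Big],$$
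with outer expectations where necessary. The supremum over the starting point is needed because $P$ may use the whole sample, so that a chain could be started at a good estimate and barely move. Note that $\mathcal R_T$ decreases in $T$ and bounds the risk of a draw from the surrogate posterior.

We also use two notions of mixing:
$$d_\vartheta(T):=\sup_x\|P^T(x,\vartheta\in\cdot)-\pi(\vartheta\in\cdot)\|_{\rm TV},\qquad d_\mu(T):=\|\mu P^T-\pi\|_{\rm TV}.$$
Here $\mu$ is any initial law, possibly data-dependent, whose batch marginal is $\nu$. The first notion ignores the batch. The second uses the initialization of csMALA and allows an arbitrarily good initial parameter.

### 2.3 The mixing time of csMALA

**Proposition 2.** Suppose that $f$ and all $f_\vartheta$ are bounded by $C_f$ and that $\lambda\le n\log2/(8C_f^2+8\sigma^2)$. Let $\zeta\in(0,1]$ and $m_\zeta=n\rho^{1-\zeta}$. With probability at least $1-\mathrm e^{-n/13}$, every scheme with weights (2.2) satisfies
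$$d_\mu(T)\ge1-\mathrm e^{-m_\zeta/32}-(T+1)(8\mathrm e\rho^\zeta)^{m_\zeta/8}\qquad\text{for all }T.$$

This range of $\lambda$ contains the one used for the oracle inequality. For $\zeta=1$ and $\rho\le1/60$, the chain thus needs at least of order $\mathrm e^{n/8}$ steps. The reason is simply that it waits for a very large batch. A general correction need not favor large batches, so the next section requires a different argument.

## 3 Accuracy versus running time

### 3.1 A lower bound for all corrections

The following assumption concerns the true regression function only. The class $\{f_\vartheta\}$ remains arbitrary.

**Assumption A.** The functions $\varphi_1,\dots,\varphi_Q$ are orthogonal in $L^2(\mathbb P^X)$, with $\|\varphi_j\|^2=\kappa/Q>0$ and $\sum_j|\varphi_j|\le1$. For some $B>0$,
$$\mathcal F=\Big\{f^a=\sum_{j=1}^Qa_j\varphi_j:\ a\in[-B,B]^Q\Big\}.$$

Necessarily $\kappa\le1$. The assumption covers step functions and localized bumps. After orthogonalizing and rescaling, it also covers any linear model with bounded features. We set
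$$\tau:=Q+\log(nT),\qquad\Gamma:=\tau\sqrt{\log n}+\frac{Q\sigma}B,\qquad\Delta:=\frac{\Gamma(\sqrt{m\tau}+\Gamma)}{\kappa Q}.\tag{3.1}$$

**Theorem 3 (Lower bound).** For each $\eta\in(0,1)$ there are constants $c_\eta,C_\eta>0$, depending only on $\eta$, such that the following holds under Assumption A for every corrected scheme and every $T\ge1$.

(a) We have
$$\sup_{f\in\mathcal F}\mathcal R_T(f)\ge(1-\eta)\frac{\sigma^2Q}{m+C_\eta\Delta}.$$

(b) There is an $f\in\mathcal F$ such that the ball $\mathcal B=\{\vartheta:\|f_\vartheta-f\|^2\le c_\eta\sigma^2Q/(m+\Delta)\}$ satisfies
$$\min\big\{\mathbb E_f[d_\vartheta(T)],\ \mathbb E_f[d_\mu(T)]\big\}\ge\mathbb E_f[\pi(\vartheta\in\mathcal B)]-\eta .$$

Thus $T$ steps add at most of order $\Delta$ observations to the effective sample size. By (b), a surrogate posterior that contracts faster remains at distance almost one from the chain, in both senses of mixing.

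If $\kappa,B,\sigma$ are fixed, $m\ge Q\log n$ and $\tau=o\big((mQ^2/\log n)^{1/3}\big)$, then $\Delta=o(m)$ and
$$\sup_{f\in\mathcal F}\mathcal R_T(f)\ge(1-o(1))\frac{\sigma^2Q}m .$$
This is the risk of least squares on one batch.

### 3.2 The optimal number of steps

Let $I_1,\dots,I_Q$ be a partition of the covariate space with $\mathbb P^X(I_j)=1/Q$, and take $\varphi_j=\mathbb 1_{I_j}$. Let $T^*(n_*)$ be the smallest $T\ge1$ for which some corrected scheme achieves
$$\sup_{f\in\mathcal F}\mathcal R_T(f)\le\frac{\sigma^2Q}{n_*}.$$
We call $n_*$ the effective sample size and put
$$\mathfrak e:=\min\Big\{\Big(\frac{n_*^2Q^2}m\Big)^{1/3},\ (n_*Q)^{1/2}\Big\}.$$

**Theorem 4 (Optimal trade-off).** Fix $B,\sigma>0$ and $\eta\in(0,1)$. There are constants $c_0>0$, depending only on $B,\sigma$, and $c,C,n_0$, depending only on $B,\sigma,\eta$, such that for $n\ge n_0$ and $Q(\log n)^5\le m\le n/2$:

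(a) If $n_*\le(1-\eta)m$, then $T^*(n_*)=1$.

(b) If $(1+\eta)m\le n_*\le c_0n$, then
$$c\,\mathfrak e\,(\log n)^{-1/2}\le\log T^*(n_*)\le C\,\mathfrak e\,(\log n)^{4/3}.$$

As an example, take $Q$ fixed and $m=n^{3/4}$. One step gives $n_*=0.99m$. Up to logarithms in the exponent, $n_*=1.01m$ takes $\exp(n^{1/4})$ steps and $n_*\asymp n$ takes $\exp(n^{5/12})$ steps. The latter is far less than the time needed by csMALA.

The construction explains the cube root. Take $Q=1$, write $\ell=\log T$ and ignore logarithms. Within $T$ steps the chain can wait for a batch containing $\ell$ specified observations. If these are selected by a hash function, they locate the parameter to within $1/\ell$, rather than $1/\sqrt\ell$. The chain can also wait for a batch whose mean is displaced by $\sqrt{\ell/m}$. This lets a second weight magnify a window of width $1/\ell$ by the factor $\ell^{3/2}/\sqrt m$, which gives $n_*\approx\ell^{3/2}\sqrt m$. Once $\ell$ exceeds $m$, hashing alone is optimal and gives $n_*\approx\ell^2$.

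## 4 Application to Bayesian neural networks

Since $\Theta$ and $f_\vartheta$ are arbitrary, Theorem 3 covers networks of any depth, width and activation, with any prior. Let $X$ be uniform on $[0,1]^d$ and let $\mathcal C^\beta$ be a fixed Hölder ball of regularity $\beta>0$.

**Corollary 5.** Fix $\epsilon>0$, let $m\vee n^\epsilon\le n_*\le n$, and put $Q_*=n_*^{d/(2\beta+d)}$. If $n$ is sufficiently large and
$$\log T\le\min\Big\{\frac{n_*Q_*}m,\ \Big(\frac{n_*Q_*}{\log n}\Big)^{1/2}\Big\},$$
then every corrected scheme satisfies
$$\sup_{f\in\mathcal C^\beta}\mathcal R_T(f)\ge c\,n_*^{-2\beta/(2\beta+d)},$$
where $c>0$ depends only on $\beta,d,\sigma$ and the Hölder radius. Theorem 3(b) holds for some $f\in\mathcal C^\beta$ with a ball of squared radius of the same order, the constant depending also on $\eta$.

For $n_*=m\ge n^\epsilon$, the batch-size rate $m^{-2\beta/(2\beta+d)}$ cannot be improved within $\exp(m^{d/(2\beta+d)})$ steps. The surrogate posterior of csMALA for networks attains the full-sample rate up to logarithms (Bieringer et al., 2023). If $m$ is polynomially smaller than $n$, then no choice of correction or proposal makes a surrogate with that rate reachable in polynomial time.

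## 5 Conclusion

A correction of the stochastic MH step can improve the surrogate posterior, but only at a stretched-exponential cost in mixing time. We determined this cost for step functions, up to logarithmic factors in the exponent. For Hölder classes we have proved only the lower bound.

The results also show what a faster method has to change. Definition 1 excludes weights computed from the full sample, such as control variates or a value of $\zeta$ tuned along the run. It excludes chains that refresh only part of the batch, and acceptance tests that discard the batch after each step. Finally, our bounds concern single draws and the concentration of the surrogate posterior. They do not apply to an average of many draws, which can pool information across batches.

## 6 Proofs

The proof of Theorem 3 has three parts. In Section 6.1 we construct a law $M$ that the chain hardly changes in $T$ steps. In Section 6.2 we compute how $M$ reacts to deleting one observation. In Section 6.3 this gives a van Trees inequality for $M$. Theorem 4 is proved in Section 6.4, and the remaining statements in Section 6.5.

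In Sections 6.1 and 6.2 the data and the seed are fixed, and $C$ denotes absolute constants.

### 6.1 A metastable law

On $\Theta\times\{0,1\}^n\times(0,1)$ consider the probability measure $\bar\nu=\nu(z)\Pi_z(\mathrm d\vartheta)\,\mathrm du$, and define
$$V:=w_z/u,\qquad G(v):=\bar\nu(V\ge v)=\sum_z\nu(z)\big(1\wedge w_z/v\big),\qquad\Lambda:=-\log G(V).$$
On $[\min_zw_z,\infty)$, the function $G$ decreases continuously and strictly from $1$ to $0$. Hence $\Lambda$ is standard exponential under $\bar\nu$. Write $\bar\nu_x:=\bar\nu(\cdot\mid\Lambda\ge x)$. For $L>1$ and $\gamma=1/L$, set
$$M:=\gamma\,\mathrm e^{(1-\gamma)\Lambda}\,\bar\nu=\gamma\bar\nu+(1-\gamma)\int_0^\infty\bar\nu_x\,\gamma\mathrm e^{-\gamma x}\,\mathrm dx.\tag{6.1}$$
The equality follows by comparing densities. Under $M$, the variable $\Lambda$ is exponential with mean $L$, so $\mathrm{KL}(M\mid\bar\nu)\le L$. The Donsker–Varadhan inequality gives
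$$M(g)\le L+\log\bar\nu(\mathrm e^g).\tag{6.2}$$
We also write $M$ for its marginal in $(\vartheta,z)$.

**Lemma 6.** Let $\epsilon_T=\gamma(2+\log(T+1))$. Then $\|MP^T-M\|_{\rm TV}\le\epsilon_T$. Moreover, for every measurable $\mathcal B\subset\Theta$,
$$\min\{d_\vartheta(T),d_\mu(T)\}\ge\pi(\vartheta\in\mathcal B)-M(\vartheta\in\mathcal B)-\epsilon_T.$$

*Proof.* For $t\ge\min_zw_z$ put
$$\pi_t=\pi(\cdot\mid w_z\le t),\qquad e_t=1\wedge\big((T+1)\nu(w_z>t)\big).$$
Given $x\ge0$, choose $v\ge\min_zw_z$ with $G(v)=\mathrm e^{-x}$. The $(\vartheta,z)$-marginal of $\bar\nu_x$ has a $\pi$-density proportional to
$$\frac1{w_z\vee v}=\int_v^\infty\mathbb 1_{\{w_z\le t\}}\,t^{-2}\,\mathrm dt .$$
It is therefore a mixture of the $\pi_t$ with $t\ge v$, and these satisfy $\nu(w_z>t)\le\mathrm e^{-x}$. By (6.1), $M=\int\pi_t\,\omega(\mathrm dt)$ for a probability measure $\omega$ with
$$\int e_t\,\omega(\mathrm dt)\le\gamma+\gamma\int_0^\infty1\wedge\big((T+1)\mathrm e^{-x}\big)\,\mathrm dx=\epsilon_T .$$

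By (2.1), a step enters $\{w_z>t\}$ with probability at most $\nu(w_z>t)$. Hence $\pi_tP^T$ and $\mu P^T$ both give this set mass at most $e_t$. By invariance, $\pi_tP^T\le\pi/\pi(w_z\le t)$, so $\pi_tP^T\le\pi_t$ on $\{w_z\le t\}$. Consequently $\|\pi_tP^T-\pi_t\|_{\rm TV}\le e_t$. Averaging over $t$ proves the first claim, and with it the bound on $d_\vartheta(T)$. Finally, average the inequality
$$d_\mu(T)\ge\pi(w_z>t)-e_t\ge\pi(\vartheta\in\mathcal B)-\pi_t(\vartheta\in\mathcal B)-e_t$$
over $t$. ∎

### 6.2 Deleting one observation

Define a Markov kernel $J$ by
$$J\phi:=\gamma\bar\nu(\phi)+(1-\gamma)\bar\nu_\Lambda(\phi).$$
By (6.1), $MJ=M$. The following Hardy-type inequality is responsible for the sharp constant.

**Lemma 7.** For bounded $\phi$,
$$M\big((\phi-J\phi)^2\big)\le M\big(\phi(\phi-J\phi)\big).$$
If $\bar\nu(\phi)=0$ and $A(x)=\bar\nu_x(\phi)$, then also $M(\phi A(\Lambda))=(1-\gamma/2)M(A(\Lambda)^2)$.

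*Proof.* Adding a constant to $\phi$ changes neither side of the inequality, so assume $\bar\nu(\phi)=0$. Let $\alpha(x)$ be the conditional mean of $\phi$ given $\Lambda=x$, which is the same under $\bar\nu$ and $M$. Then $A(x)=\int_x^\infty\alpha(y)\mathrm e^{x-y}\,\mathrm dy$. Thus $A$ is bounded, $A(0)=0$ and $\alpha=A-A'$ almost everywhere. Integrating by parts,
$$M(\phi A(\Lambda))=\int_0^\infty\big(A^2-\tfrac12(A^2)'\big)\gamma\mathrm e^{-\gamma x}\,\mathrm dx=(1-\gamma/2)M(A(\Lambda)^2).$$
Since $J\phi=(1-\gamma)A(\Lambda)$, the right side of the inequality exceeds the left side by
$$M\big(J\phi\,(\phi-J\phi)\big)=\tfrac\gamma2(1-\gamma)M(A(\Lambda)^2)\ge0.\qquad∎$$

Let $G_i(v)=\bar\nu(V\ge v\mid z_i=0)$ and
$$M_i:=\gamma\,G_i(V)^{\gamma-1}\,\bar\nu(\cdot\mid z_i=0).$$
This is the probability measure obtained by constructing $M$ from the batches that omit $i$. It does not depend on $(X_i,Y_i)$.

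**Lemma 8.** We have
$$1-\frac{\mathrm dM_i}{\mathrm dM}=\frac{z_i-Jz_i}{1-\rho}+r_i,$$
where, for all $s_1,\dots,s_n\in\mathbb R^Q$ with $|s_i|_1\le b$,
$$M\Big(\Big|\sum_is_ir_i\Big|_1\Big)\le Cb\,(L+Q+\log n).$$

*Proof.* Put $\xi_i=(z_i-\rho)/(1-\rho)\in[-1,1]$ and $\delta_i(x)=\bar\nu_x(\xi_i)<1$, and abbreviate $\delta_i=\delta_i(\Lambda)$. Then $G_i(V)=G(V)(1-\delta_i)$, so
$$\frac{\mathrm dM_i}{\mathrm dM}=(1-\xi_i)(1-\delta_i)^{\gamma-1}.$$
By convexity, $(1-\delta_i)^{\gamma-1}=1+(1-\gamma)\delta_i+q_i$ with $q_i\ge0$. Since $\xi_i-(1-\gamma)\delta_i=(z_i-Jz_i)/(1-\rho)$, the asserted identity holds with
$$r_i=(1-\gamma)\xi_i\delta_i-(1-\xi_i)q_i.\tag{6.3}$$

We have $\mathrm{KL}(\bar\nu_x\mid\bar\nu)=x$. As $\nu$ is a product measure, the divergences of the marginals of the $z_i$ sum to at most $x$. Pinsker's inequality and $\rho\le1/2$ yield
$$\sum_i\delta_i(x)^2\le2x.\tag{6.4}$$

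*The second term in (6.3).* Both $1-\mathrm dM_i/\mathrm dM$ and $z_i-Jz_i$ are centered under $M$, so $M(r_i)=0$. Since $(1-\xi_i)q_i\ge0$, Lemma 7 and (6.4) give
$$\sum_iM\big(|(1-\xi_i)q_i|\big)=(1-\gamma)\sum_iM(\xi_i\delta_i)\le\sum_iM(\delta_i^2)\le2L .$$
This term therefore contributes at most $2bL$.

*The first term in (6.3).* Since $\|\bar\nu_x-\bar\nu_y\|_{\rm TV}\le|x-y|$, each function $\delta_i(\cdot)$ is $2$-Lipschitz. Replacing $\Lambda$ by $\hat t/n$, where $\hat t=\lceil n\Lambda\rceil$, changes $|\sum_is_i\xi_i\delta_i|_1$ by at most $2b$. For integers $t\ge1$ let
$$U_t:=\frac1{b\sqrt{t/n}}\Big|\sum_is_i\,\xi_i\,\delta_i(t/n)\Big|_1 .$$
The $\ell^1$-norm is a maximum over $2^Q$ sign vectors. Hoeffding's inequality and (6.4) thus give $\bar\nu(U_t>y)\le2^Q\mathrm e^{-y^2/4}$. It follows that $\bar\nu(\mathrm e^{U_t^2/8})\le1+2^Q$, and hence
$$\bar\nu\Big(\sum_{t\ge1}t^{-2}\mathrm e^{U_t^2/8}\Big)\le2^{Q+2}.$$
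Apply (6.2) to $U_{\hat t}^2/8-2\log\hat t$ and use $M(\log\hat t)\le\log(nL+1)$. This yields $M(U_{\hat t}^2)\le C(L+Q+\log n)$. Since $M(\hat t/n)\le L+1$, the Cauchy–Schwarz inequality completes the proof. ∎

We need one more consequence of (6.2). For $y_i\in\mathbb R^Q$ with $|y_i|_1\le b$,
$$M\Big(\Big|\sum_iy_i(z_i-\rho)\Big|_1\Big)\le2\Big((L+Q)\,\rho\sum_i|y_i|_1^2\Big)^{1/2}+b(L+Q).\tag{6.5}$$
Indeed, $\log\nu(\mathrm e^{y(z_i-\rho)})\le\rho y^2$ for real $|y|\le1$. Summing over sign vectors, (6.2) bounds the left side of (6.5) by $(L+Q)/t+t\rho\sum_i|y_i|_1^2$ for every $0<t\le1/b$. It remains to optimize over $t$.

### 6.3 Proof of Theorem 3

By rescaling, assume $\sigma=1$. Fix $K\ge9$ and take $L=K^3(2+\log(T+1))$. Then $\epsilon_T=K^{-3}$ and $L\le3K^3\tau$. Put
$$k=m/Q,\qquad g=\Gamma/Q\ge1,\qquad y=\sqrt{k\tau/Q}+g,$$
so that $gy=\kappa\Delta/Q$ and $y^2\ge k$.

Let $\mathbb E$ and $\mathbb P$ refer to the following experiment. The index $j$ is uniform on $\{1,\dots,Q\}$. The coordinates of $a$ are independent with density $h(t)=(1-|t|/B)_+/B$. The seed is drawn, and the data are generated from $f^a$. Finally, $(\vartheta,z,u)\sim M$.

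Write $\partial$ for the derivative in $a_j$ with the data held fixed. With $\varepsilon_i=Y_i-f^a(X_i)$, define
$$s_{ij}=\varepsilon_i\varphi_j(X_i),\qquad S=\sum_iz_is_{ij},\qquad F=-\partial S=\sum_iz_i\varphi_j(X_i)^2 .$$
The vectors $s_i=(s_{ij})_j$ satisfy $|s_i|_1\le|\varepsilon_i|$, and $\mathbb E\max_i|\varepsilon_i|\le2\sqrt{\log n}$.

**Step 1: Integration by parts.** Let $\phi$ be a bounded function of $(j,a,\vartheta,z,\mathcal D_z)$ that is Lipschitz in $a_j$. The measure $M$ depends on the data but not on $a$, and $h$ vanishes at $\pm B$. Therefore
$$\mathbb E[-\partial\phi]=\mathbb E\Big[\phi\sum_is_{ij}\Big]+\mathbb E\Big[\phi\,\frac{h'(a_j)}{h(a_j)}\Big],\qquad\mathbb E\Big|\frac{h'(a_j)}{h(a_j)}\Big|=\frac2B\le2g.\tag{6.6}$$
Given $j$, $a$ and the seed, $s_{ij}$ is centered and independent of $M_i(\phi)$. Hence
$$\mathbb E[\phi s_{ij}]=\mathbb E\big[\phi s_{ij}(1-\mathrm dM_i/\mathrm dM)\big].$$
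By Lemma 8, there is a constant $C_1\ge2$ depending only on $K$ such that
$$\Big|\mathbb E[-\partial\phi]-\frac{\mathbb E[\phi\,(S-JS)]}{1-\rho}\Big|\le C_1g\|\phi\|_\infty.\tag{6.7}$$

Next, apply (6.5) to the vectors $s_i$ and $(\varphi_j(X_i)^2)_j$, and note that $\mathbb E|\rho\sum_is_{ij}|\le\sqrt k$. After enlarging $C_1$, we obtain
$$\mathbb E|S|\le C_1y,\qquad\mathbb EF\le\kappa k+C_1y .$$
Set
$$H=C_2y,\qquad I=\kappa k+2C_1gH=\frac\kappa Q(m+2C_1C_2\Delta).$$
Since $I\le(1+2C_1C_2)y^2$, we can choose $C_2=C_2(K)\ge1$ so large that
$$\mathbb P(|S|>H/4)\le1/K,\qquad H\ge K^2\sqrt I,\qquad\mathbb EF+C_1gH\le I.\tag{6.8}$$

**Step 2: Bounding the information.** Write $[s]_H$ for $s$ clipped to $[-H,H]$. Let $\tilde S=[S]_H$ and $O=S-\tilde S$. Since $-\partial\tilde S\le F$, inequality (6.7) with $\phi=\tilde S$ gives
$$\mathbb E[\tilde S(S-JS)]\le(1-\rho)I .$$
Decompose $S-JS=(\tilde S-J\tilde S)+(O-JO)$. By Lemma 7, the first part contributes at least $\mathbb E[(\tilde S-J\tilde S)^2]$. For the second part, $\tilde SO=H|O|$ and $MJ=M$ imply
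$$M\big(\tilde S(O-JO)\big)=M\big(HJ|O|-\tilde S\,JO\big)\ge\frac H2\,M\big(\mathbb 1_{\{|S|\le H/2\}}|JO|\big).$$
Both contributions are nonnegative, so
$$\mathbb E[(\tilde S-J\tilde S)^2]\le(1-\rho)I,\qquad\mathbb E\big[\mathbb 1_{\{|S|\le H/2\}}|JO|\big]\le\frac{2(1-\rho)I}H.\tag{6.9}$$

**Step 3: Testing against the estimation error.** Let $\hat a_j=(Q/\kappa)\langle f_\vartheta,\varphi_j\rangle$. By Bessel's inequality,
$$\|f_\vartheta-f^a\|^2\ge\frac\kappa Q\sum_j(\hat a_j-a_j)^2.\tag{6.10}$$
For $0<c\le K/\sqrt I$ define
$$\psi=[\hat a_j-a_j]_c,\qquad p=\mathbb P(|\hat a_j-a_j|<c),\qquad\phi=\psi\,\chi(S),$$
where $\chi$ equals $1$ on $[-H/4,H/4]$, vanishes outside $[-H/2,H/2]$, and is linear in between. By (6.8), $C_1gc\le cI/H\le1/K$. It follows that
$$\mathbb E[-\partial\phi]\ge p-\mathbb P(|S|>H/4)-\frac{4c}H\mathbb EF\ge p-\frac5K .$$

Let $\bar\phi=M(\phi)$. Wherever $\phi\ne0$ we have $|S|\le H/2$ and $O=0$. Also $M(\tilde S-J\tilde S)=0$. So (6.7) and (6.9) give
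$$p-\frac8K\le\Big(\frac I{1-\rho}\,\mathbb E[(\phi-\bar\phi)^2]\Big)^{1/2}.$$
On the other hand, $\mathbb E[(\sum_is_{ij})^2]=n\kappa/Q\le I/\rho$, so (6.6) gives
$$p-\frac8K\le\Big(\frac I\rho\,\mathbb E[\bar\phi^2]\Big)^{1/2}.$$
Square the positive parts, multiply by $1-\rho$ and $\rho$ respectively, and add. We obtain
$$\big(p-8/K\big)_+^2\le I\,\mathbb E[\phi^2]\le I\,\mathbb E[\psi^2].\tag{6.11}$$

**Step 4: Conclusion.** For (a), take $c=K/\sqrt I$. If $I\,\mathbb E[\psi^2]\le1$, then $1-p\le K^{-2}$ by Markov's inequality. In either case $I\,\mathbb E[\psi^2]\ge(1-9/K)^2$. Start the chain from $M$, and apply (6.10) and Lemma 6 to the clipped loss, which is bounded by $c^2$. This gives
$$\sup_{f\in\mathcal F}\mathcal R_T(f)\ge\kappa\big(\mathbb E[\psi^2]-c^2K^{-3}\big)\ge\Big((1-9/K)^2-\frac1K\Big)\frac Q{m+2C_1C_2\Delta}.$$
Choosing $K$ large in terms of $\eta$ proves (a).

For (b), take $c=1/(K\sqrt I)$. Then (6.11) yields $p\le9/K$. If $\|f_\vartheta-f^a\|^2\le\kappa c^2/2$, then by (6.10) at least half of the indices satisfy $|\hat a_j-a_j|<c$. Hence there is an $a$ with
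$$\mathbb E_{f^a}\big[M(\|f_\vartheta-f^a\|^2\le\kappa c^2/2)\big]\le18/K.$$
Since $\kappa c^2/2=Q/(2K^2(m+2C_1C_2\Delta))$, Lemma 6 proves (b) for large $K$. ∎

### 6.4 Proof of Theorem 4

Write $k=m/Q\ge(\log n)^5$ and $\bar n=n/Q$, and take $\Theta=[-B,B]^Q$ with $f_\vartheta=f^\vartheta$.

#### 6.4.1 One step

Take $w_z=1$ and $P(x,\cdot)=\pi$. Let $\Pi_z$ be the point mass at the cell means of the batch, clipped to $[-B,B]$, with the value $0$ in empty cells. The number $N'$ of batch points in a cell is binomial with mean $k$. For $x\ge1$ we have $1/x\le1/(x+1)+3/((x+1)(x+2))$. Hence the risk is at most
$$\sigma^2\,\mathbb E\big[\mathbb 1_{\{N'\ge1\}}/N'\big]+B^2\,\mathbb P(N'=0)\le\sigma^2\Big(\frac1k+\frac3{k^2}\Big)+B^2\mathrm e^{-k}.$$
This proves (a).

#### 6.4.2 The lower bound

Suppose that effective sample size $n_*\ge(1+\eta)m$ is attained in $T$ steps. Theorem 3(a), applied with $\eta/4$, shows that $\Delta\ge cn_*$. Here $\kappa=1$ and $\Gamma\le C\tau\sqrt{\log n}$, so
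$$n_*Q\le C\big(\tau^{3/2}\sqrt{m\log n}+\tau^2\log n\big).$$
This forces $\tau\ge c\,\mathfrak e/\sqrt{\log n}$. Since $\mathfrak e\ge Qk^{1/3}\ge Q(\log n)^{5/3}$, the term $Q+\log n$ in $\tau$ is negligible. The lower bound in (b) follows.

#### 6.4.3 The upper bound

In this subsection, constants depend only on $B$ and $\sigma$. For $k_*\in[k,\bar n]$ we construct a scheme with
$$\sup_{f\in\mathcal F}\mathcal R_T(f)\le\frac{C_0}{k_*},\qquad\log T\le CQ(\log n)^{4/3}\min\big\{(k_*^2/k)^{1/3},k_*^{1/2}\big\}.\tag{6.12}$$
The theorem then follows with $c_0=1\wedge(\sigma^2/C_0)$ and $k_*=n_*/(c_0Q)$.

**Reduction to counting.** Fix a cell $j$ and let
$$\mathcal A=\{i:X_i\in I_j,\ Y_i>0\},\qquad N=|\mathcal A| .$$
Then $N\sim\mathrm{Bin}(n,q/Q)$, where $q=\Phi(a_j/\sigma)\in[q_0,1-q_0]$, $q_0=\Phi(-B/\sigma)$, and $\Phi$ is the standard normal distribution function. Given an estimate $\hat N$ of $N$, clip $\hat N/\bar n$ to $[q_0,1-q_0]$ and apply $\sigma\Phi^{-1}$ to obtain $\vartheta_j$. Then
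$$(\vartheta_j-a_j)^2\le C\Big(1\wedge\frac{(\hat N-N)^2}{\bar n^2}\Big)+C\Big(\frac N{\bar n}-q\Big)^2.\tag{6.13}$$
The last term has mean at most $C/\bar n$. By Chebyshev's inequality, the event $\mathcal G=\{q_0\bar n/2\le N\le2\bar n\}$ fails with probability at most $C/\bar n$.

We distinguish two cases and choose an integer $r$:
$$\text{(I)}\quad k^2<512\,k_*(\log n)^2,\qquad r=\lceil k_*^{1/2}\rceil;$$
$$\text{(II)}\quad k^2\ge512\,k_*(\log n)^2,\qquad r=\big\lceil(k_*^2\log n/k)^{1/3}\big\rceil .$$
In both cases
$$\log n\le r\le\lceil k_*^{1/2}\rceil,\qquad r\le C(k_*^2\log n/k)^{1/3}.\tag{6.14}$$
In particular, $r\le N$ on $\mathcal G$ for large $n$.

**The pilot estimate.** The seed consists of independent standard exponential variables $E_{\mathcal S}$, indexed by the $r$-subsets $\mathcal S$ of $\{1,\dots,n\}$. If $|z\cap\mathcal A|\ge r$, let $\mathcal S(z)$ be the $r$-subset of $z\cap\mathcal A$ with the smallest value. Let $R(z)$ be the rank of this value among all the $E_{\mathcal S}$, in increasing order. Define $\tilde N(z)>r-1$ by
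$$\binom{\tilde N(z)}r=\frac1{E_{\mathcal S(z)}} .$$
If $|z\cap\mathcal A|<r$, put $R(z)=\binom nr+1$ and $\tilde N(z)=0$.

Suppose $N\ge r$, and let $\mathcal S^*$ be the minimizer among all $r$-subsets of $\mathcal A$. Given the data, $E=\binom NrE_{\mathcal S^*}$ is standard exponential. The derivative of $\log\binom xr$ with respect to $\log x$ is at least $r$. Hence the common value $\tilde N$ of the pilot on all batches $z\supset\mathcal S^*$ satisfies
$$|\log(\tilde N/N)|\le|\log E|/r.\tag{6.15}$$

**The weights.** In case (II), let
$$s=\bar n/\sqrt{k_*},\qquad b=4\bar n(\log n)/r .$$
For $|v|\le b$ put $t=v/s^2$. The definition of case (II) ensures that
$$|t|\le\frac{4\rho\,k_*\log n}{rk}\le\frac\rho2 .$$
If $|z\cap\mathcal A|\ge r$, define the positive quantity
$$\omega(v,z)=\exp\Big(-\frac{v^2}{2s^2}-t\big(\tilde N(z)-r\big)\Big)\Big(1+\frac{\mathrm e^t-1}\rho\Big)^{|z\cap\mathcal A|-r},$$
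and let $\bar\omega$ be $\omega$ clipped to $[n^{-140r},n^{140r}]$. If $|z\cap\mathcal A|<r$, put $\bar\omega=1$. The weight of the cell is
$$w_z^{(j)}=n^{-282rR(z)}\,\frac1{2b}\int_{-b}^b\bar\omega(v,z)\,\mathrm dv .$$
Given $z$, draw $v$ with density proportional to $\bar\omega(\cdot,z)$ and set $\hat N=\tilde N(z)+v$. In case (I), simply take $w_z^{(j)}=n^{-282rR(z)}$ and $\hat N=\tilde N(z)$.

All these objects are functions of $z\cap\mathcal A$ and the seed. Let $w_z=\prod_jw_z^{(j)}$, and let $\Pi_z$ draw the coordinates independently. The sets $\mathcal A$ of different cells are disjoint, so the cells are independent under $\pi$.

If $N\ge r$, the rank $R(z)$ is minimal exactly for $z\supset\mathcal S^*$, and $\nu(z\supset\mathcal S^*)=\rho^r\ge n^{-r}$. Therefore
$$\pi(z\not\supset\mathcal S^*)\le n^{-282r+280r+r}\le\frac1n,\qquad\max_z\frac{w_z^{(j)}}{\nu(w^{(j)})}\le n^{281r}.\tag{6.16}$$
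If $N<r$, the weight is constant and the second bound is trivial.

**Accuracy of the surrogate posterior.** In case (I), on $\mathcal G$ and for $z\supset\mathcal S^*$, inequality (6.15) bounds the first term in (6.13) by $C(\log E)^2/r^2$. Its mean is at most $C/k_*$.

In case (II), work on $\mathcal G\cap\{|\log E|\le\log n\}$, whose complement has probability at most $C/\bar n$. There $|\tilde N-N|\le b$ by (6.14) and (6.15). Let $\nu^*=\nu(\cdot\mid z\supset\mathcal S^*)$. Under $\nu^*$, the exponent $|z\cap\mathcal A|-r$ is $\mathrm{Bin}(N-r,\rho)$. Its generating function gives
$$\nu^*(\omega)=\exp\Big(-\frac{v^2}{2s^2}+\frac{v(N-\tilde N)}{s^2}\Big),\qquad\frac{\nu^*(\omega^2)}{\nu^*(\omega)^2}\le\exp\Big(\frac{N(1-\mathrm e^{-t})^2}\rho\Big)\le\exp\Big(\frac{2Nt^2}\rho\Big).$$
Using $k\le k_*$ and $k_*^2\log n/k\le r^3$, we find
$$|\log\nu^*(\omega)|\le\frac{3b^2}{2s^2}\le24r\log n,\qquad\frac{2Nt^2}\rho\le\frac{64k_*^2(\log n)^2}{kr^2}\le64r\log n .$$
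So $\nu^*(\omega^2)\le n^{112r}$, and clipping has little effect:
$$|\nu^*(\bar\omega)-\nu^*(\omega)|\le n^{-140r}\big(1+\nu^*(\omega^2)\big)\le2n^{-28r}\le\tfrac12\nu^*(\omega).$$

Under $\pi(\cdot\mid z\supset\mathcal S^*)$, the density of $v$ is proportional to $\nu^*(\bar\omega(v,\cdot))$. Hence the density of $\hat N$ is at most three times that of $\mathcal N(N,s^2)$ conditioned on $[\tilde N-b,\tilde N+b]$. This interval contains $N$, so the conditioning does not increase the second moment about $N$. The mean of $(\hat N-N)^2/\bar n^2$ is therefore at most $3/k_*$.

In both cases, (6.13) and (6.16) show that a draw from the surrogate posterior has risk at most $C/k_*$.

**Mixing.** Let $P$ propose $z'\sim\nu$ and $\vartheta'\sim\Pi_{z'}$, and accept with probability $1\wedge w_{z'}/w_z$. This independence sampler is $\pi$-reversible and satisfies (2.1). As in Mengersen and Tweedie (1996), (6.16) gives the minorization
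$$P(x,\cdot)\ge\frac{\nu(w)}{\max_zw_z}\,\pi\ge n^{-281rQ}\,\pi\qquad\text{for all }x .$$
After $T=\lceil n^{281rQ}\log n\rceil$ steps, the distance to $\pi$ is at most $1/n$ from every start. The loss is bounded by $4B^2$, so $\mathcal R_T(f)\le C_0/k_*$. Together with (6.14), this proves (6.12). ∎

### 6.5 Remaining proofs

#### 6.5.1 Proof of Proposition 2

By Hoeffding's inequality, with probability at least $1-\mathrm e^{-n/13}$ at least $3n/4$ indices satisfy $|\varepsilon_i|\le2\sigma$. For these indices, $\lambda\ell_i(\vartheta)/n\le\log2$ for all $\vartheta$.

Under $\pi$ and given $\vartheta$, the $z_i$ are independent with odds $\rho^{1-\zeta}\mathrm e^{-\lambda\ell_i(\vartheta)/n}/(1-\rho)$. Each of the indices above is therefore included with probability at least $\rho^{1-\zeta}/3$. Thus $|z|$ has conditional mean at least $m_\zeta/4$.

We may assume $8\mathrm e\rho^\zeta<1$, since the claim is trivial otherwise. Chernoff's bounds give
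$$\pi(|z|\le m_\zeta/8)\le\mathrm e^{-m_\zeta/32},\qquad\nu(|z|>m_\zeta/8)\le(8\mathrm e\rho^\zeta)^{m_\zeta/8}.$$
By (2.1), $\mu P^T(|z|>m_\zeta/8)\le(T+1)\,\nu(|z|>m_\zeta/8)$, and the claim follows. ∎

#### 6.5.2 Proof of Corollary 5

Divide $[0,1]^d$ into $Q=\lceil n_*^{1/(2\beta+d)}\rceil^d\asymp Q_*$ congruent cubes. Let $\varphi_j$ be the rescaled copies of a fixed nonzero smooth function $\varphi$ with compact support in $(0,1)^d$ and $|\varphi|\le1$. Assumption A holds with $\kappa=\int\varphi^2$. Moreover, $\mathcal F\subset\mathcal C^\beta$ for $B=c'Q^{-\beta/d}\asymp\sqrt{Q/n_*}$ with a small constant $c'$.

For large $n$ we have $\log n\le Q_*\le n_*/\log n$. The assumption on $T$ then implies
$$\tau\le C\min\big\{n_*Q/m,\ (n_*Q/\log n)^{1/2}\big\}.$$
Hence both $\Gamma$ and $\sqrt{m\tau}$ are at most $C\sqrt{n_*Q}$, and $m+\Delta\le Cn_*$. Since $Q/n_*\asymp n_*^{-2\beta/(2\beta+d)}$, both assertions follow from Theorem 3. ∎
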